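\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}\quad}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\large A SHARP BOUND ON MANIPULABILITY FOR A MATCHING MODEL WITH RANDOM MEETINGS}
\bigskip

{\large Claude. Autonomous unpublished manuscript}
\end{center}
\bigskip

\noindent\textsc{abstract:} We study a many-to-many matching model with
arbitrary substitutable preferences. Workers enter the market independently at
random, worker-firm pairs meet independently at random, and only pairs that
have met can match or block. Suppose that a firm meets each worker with
probability $p$. We prove that, under either deferred-acceptance rule, what the
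firm obtains by telling the truth first-order stochastically dominates what its
best fully informed manipulation would obtain if all entry probabilities were
multiplied by $1-p$. The factor $1-p$ is best possible, and the result extends
to coalitions of firms. With the law of aggregate demand it holds for every
stable rule; without that law it fails for some stable rules. In the cases
covered, if the common entry probability is uniform on $[t_0,t_1]$, the
expected gain from manipulation is at most a fraction $p\,t_1/(t_1-t_0)$ of the
firm's utility range, whatever the quotas and the size of the market.

\section{Introduction}

In a many-to-many matching model a set of firms faces a set of workers, and any
agent may have several partners. A matching is \emph{stable} if nobody wants to
drop a partner and no worker and firm want to add each other, possibly in place
of current partners. When preferences are \emph{substitutable}, stable
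matchings exist, and the two deferred-acceptance algorithms find the best one
for the workers and the best one for the firms (Roth, 1984; Blair, 1988). A
rule that selects a stable matching from reported preferences defines a game.
The classical results about this game are mostly negative.

The \textbf{Impossibility Theorem} (Roth, 1982) says that no stable rule makes
truth-telling dominant for everybody. The \textbf{Non-Manipulability Theorem}
(Dubins and Freedman, 1981) protects the proposing side in the marriage model,
but it does not extend to agents with several partners (Roth, 1985).

The \textbf{General Manipulability Theorem} goes further: \textit{under any
stable rule, every agent who does not receive its best stable assignment can
gain by misreporting.} Sotomayor (1996, 2012) proved it for college admissions.
Manasero and Oviedo (2022) proved it for the many-to-many model with
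substitutability and the law of aggregate demand (LAD), and showed that LAD
cannot be dropped. See also Chen, Egesdal, Pycia and Yenmez (2016).

These theorems say when a lie is profitable, but not how much it is worth. Roth
and Peranson (1999) found that very few participants in the American medical
match could have gained by lying, and they attributed this to the small number
of interviews. Immorlica and Mahdian (2015) and Kojima and Pathak (2009) proved
limit theorems of this kind, assuming that the agents on one side draw short
preference lists from a common distribution. Storms (2013) studied the question
for colleges with substitutable preferences. For long lists there are results
for uniformly random preferences (Ashlagi, Kanoria and Leshno, 2017) and for
particular families of correlated preferences (Lee, 2017; Gimbert, Mathieu and
Mauras, 2019). All of these rest on a probabilistic model of how agents rank
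each other. Kannan, Morgenstern, Roth and Wu (2015) allow arbitrary rankings,
but their rule is only approximately stable, needs large quotas, and protects
only the students.

In this work the rankings are arbitrary, subject to substitutability. What is
random is who enters the market and who meets whom, and these events are
independent. Our main result is the \textbf{Bounded Manipulability Theorem}:
\textit{if a firm meets each worker with probability $p$, then telling the
truth is at least as good for it, in the sense of first-order stochastic
dominance, as manipulating optimally, with full information, in a market whose
entry probabilities are smaller by the factor $1-p$.} This holds for both
deferred-acceptance rules, and under LAD it holds for every stable rule. It is
an inequality for finite markets, without an error term, and the factor $1-p$
cannot be improved. It also holds for each member of a coalition of firms, with
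$p$ the probability that a worker meets some member.

Thus a lie is worth no more than a small change in turnout, and moderate
uncertainty about turnout makes its expected value small. Consider one of the
rules above, $n$ agents on each side, and meeting probability $k/n$. If the
workers' common entry probability is uniform on a fixed interval, a firm with
utility in $[0,1]$ gains $O(k/n)$ in expectation, and it can gain at all with
probability $O(k^2/n)$. If every worker enters for sure, that probability still
tends to zero for $k\le c\ln n$ with $c<1$. These bounds are uniform over the
preferences of both sides. Our assumptions and those of the papers cited above
are not nested: in particular, the theorem says nothing about a firm that meets
every worker.

The form of the theorem is borrowed from Bulow and Klemperer (1996), who
compare an optimal auction with a simple auction that has one more bidder.
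Uncertainty about the population was used by Swinkels (2001) to limit market
power in auctions. Our proof combines the fixed-point description of stable
matchings, comparative statics in the style of Crawford (1991), and a
replacement of one worker at a time, as in Lindeberg's method. The passage to
arbitrary stable rules uses the argument behind the General Manipulability
Theorem.

Section 2 describes the model, and Section 3 the matching game and the known
results that we need. Section 4 proves the main theorem. Section 5 derives the
bounds on gains. Section 6 shows by examples that the theorem is sharp and that
LAD is needed for arbitrary stable rules.

\section{The Model}

There is a finite set $F$ of firms and a disjoint set $W$ of $m$ workers. Each
agent $a$ has a strict linear order $\succ_a$ over the subsets of the other
side, and $\succ$ denotes the profile. We write $Ch_a(S)$ for the
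$\succ_a$-best subset of $S$. As usual, we describe a preference by listing the
sets preferred to $\emptyset$.

\begin{definition}
The preference $\succ_a$ is \textbf{substitutable} if $b\in Ch_a(S)$ and
$b\in S'\subseteq S$ imply $b\in Ch_a(S')$. It satisfies the \textbf{law of
aggregate demand} (LAD) if $S'\subseteq S$ implies $|Ch_a(S')|\le|Ch_a(S)|$.
\end{definition}

Throughout the paper all preferences, true or reported, are substitutable. LAD
is assumed only where stated. By the definition of $Ch_a$,
\begin{equation}\label{cons}
Ch_a(S)\subseteq S'\subseteq S\quad\text{implies}\quad Ch_a(S')=Ch_a(S).
\end{equation}
Substitutability gives $Ch_a(S\cup S')\subseteq Ch_a(S)\cup S'$, and so
\begin{equation}\label{pi}
Ch_a(S\cup S')=Ch_a(Ch_a(S)\cup S').
\end{equation}

For a set of pairs $A\subseteq W\times F$ and an agent $a$, let $A(a)$ be the
set of agents paired with $a$ in $A$. A \emph{market} is a triple
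$(T,G,\succ)$, where $T\subseteq W$ is the set of workers who have entered and
$G\subseteq W\times F$ is the set of pairs that have met.

\begin{definition}
A \textbf{matching} of $(T,G,\succ)$ is a set $\mu\subseteq G\cap(T\times F)$.
It is \textbf{stable} if $\mu(a)=Ch_a(\mu(a))$ for every agent $a$, and there
is no $(w,e)\in G\setminus\mu$ with $w\in T$, $e\in Ch_w(\mu(w)\cup\{e\})$ and
$w\in Ch_e(\mu(e)\cup\{w\})$.
\end{definition}

This is ordinary pairwise stability after each preference has been restricted
to the partners available in $G\cap(T\times F)$. Such a restriction preserves
substitutability and LAD.

\begin{definition}
In the \textbf{random market} with entry probabilities
$\theta=(\theta_w)_{w\in W}$, each worker $w$ belongs to $T$ with probability
$\theta_w$, each pair $(w,e)$ belongs to $G$ with probability $p_{we}$, and all
these events are independent.
\end{definition}

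The profile $\succ$ and the meeting probabilities $p_{we}$ stay fixed, and
$\E_\theta$ denotes expectation when the entry probabilities are $\theta$.

\section{Matching Game: Preliminaries}

A \emph{stable rule} $h$ assigns a stable matching $h(T,G,\succ')$ to every
market with a substitutable profile $\succ'$. The worker-optimal and the
firm-optimal stable rules are denoted by $h_W$ and $h_F$.

Fix a coalition of firms $Z\subseteq F$ and a member $f\in Z$. The case
$Z=\{f\}$ is that of individual manipulation. A \emph{utility} of $f$ is any
function $u:2^W\to\mathbb{R}$ such that $u(S)\ge u(S')$ whenever $S\succ_f S'$.
The values of telling the truth and of lying are
\begin{align*}
U(\theta)&=\E_\theta\Big[u\big(h(T,G,\succ)(f)\big)\Big],\\
L(\theta)&=\E_\theta\Big[\max_{\succ'_Z}\
u\big(h(T,G,(\succ'_Z,\succ_{-Z}))(f)\big)\Big].
\end{align*}
The maximum is inside the expectation. Thus the coalition sees $T$, $G$ and all
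preferences before it reports, and it may sacrifice its other members for the
benefit of $f$. The reports include truncations, reorderings and changes of
quota.

We need two known results.

\begin{proposition}[Alkan, 2002]\label{alkan}
If all preferences are substitutable and satisfy LAD, then each agent has the
same number of partners in all stable matchings.
\end{proposition}

The second is the fixed-point description of stable matchings (Adachi, 2000;
Fleiner, 2003; Echenique and Oviedo, 2006). For $A\subseteq W\times F$, read
$A(w)$ as the set of firms available to $w$, and define
\begin{align*}
P_A(e)&=\{w\in T\cap G(e):\ e\in Ch_w(A(w)\cup\{e\})\},\\
\Phi(A)&=\{(w,e)\in G:\ w\in Ch_e(P_A(e)\cup\{w\})\}.
\end{align*}
So $P_A(e)$ is the set of workers willing to join $e$. By substitutability,
$P_A(e)$ decreases with $A$, and therefore $\Phi(A)$ increases with $A$.

By Tarski's theorem, an increasing map $\Phi$ on the subsets of a finite set
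has a greatest fixed point, which contains every $A$ with $A\subseteq\Phi(A)$,
and a least fixed point, which is contained in every $A$ with
$\Phi(A)\subseteq A$. Consequently, if one increasing map is pointwise
contained in another, their greatest fixed points are ordered in the same way,
and so are their least fixed points. We include the short proof of the version
that we use.

\begin{proposition}\label{fix}
The stable matchings are exactly the sets
$\mu_A=\{(w,e)\in A: w\in P_A(e)\}$ with $A=\Phi(A)$. They satisfy
\[
\mu_A(w)=Ch_w(A(w))\ \text{ for } w\in T,\qquad
\mu_A(e)=Ch_e(P_A(e))\ \text{ for } e\in F.
\]
The greatest fixed point gives $h_W$, and the least gives $h_F$.
\end{proposition}

\begin{proof}
Let $A=\Phi(A)$. The two formulas follow from the definitions, and by
(\ref{cons}) they show that no agent wants to drop a partner. If $(w,e)$
blocked $\mu_A$, then (\ref{pi}) would give $w\in P_A(e)$ and
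$(w,e)\in\Phi(A)=A$, so $(w,e)\in\mu_A$. Hence $\mu_A$ is stable.

Conversely, let $\mu$ be stable and put
$A=\{(w,e)\in G: w\in Ch_e(\mu(e)\cup\{w\})\}$, which contains $\mu$. For
$w\in T$, a firm in $Ch_w(A(w))\setminus\mu(w)$ would block with $w$, by
substitutability. So $Ch_w(A(w))=\mu(w)$ by (\ref{cons}). By (\ref{pi}),
$P_A(e)$ consists of the workers $w\in T\cap G(e)$ with
$e\in Ch_w(\mu(w)\cup\{e\})$, and the same argument gives
$Ch_e(P_A(e))=\mu(e)$. Using (\ref{pi}) again, $\Phi(A)=A$, and $\mu_A=\mu$.

At the greatest fixed point every worker chooses from the largest set $A(w)$.
At the least one every firm chooses from the largest set $P_A(e)$.
\end{proof}

\section{Bounded Manipulability}

In this section and the next we assume one of the following conditions.

\begin{enumerate}
\item[(I)] The rule $h$ is $h_W$ or $h_F$.
\item[(II)] The rule $h$ is any stable rule, and all agents outside $Z$ satisfy
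LAD.
\end{enumerate}

The \emph{extreme} fixed point of an increasing map will mean the least one
when we work under (I) with $h=h_F$, and the greatest one otherwise.

We first describe the rest of the market as seen from $Z$. Let $G^0$ be the set
of pairs in $G$ whose firm is not in $Z$. For $T\subseteq W$ and
$D\subseteq W\times Z$, define
\[
\Phi_{T,D}(A)=\Phi(A\cup D)\cap G^0\qquad\text{for } A\subseteq G^0,
\]
where $\Phi$ is computed with $T$ as the set of entrants. This is the map of a
market in which the members of $Z$ make the standing offers $D$ and take
whoever accepts. It does not depend on the preferences or the meetings of the
members of $Z$, and it depends on $D$ only through the sets $D(w)$ with
$w\in T$. Let $A[T,D]$ be its extreme fixed point. For $S\subseteq W$ put
\[
H(T,S)=\big\{w\in T\cap S:\
f\in Ch_w\big(A[T,S\times\{f\}](w)\cup\{f\}\big)\big\}.
\]
These are the workers who accept when $f$ makes standing offers to $S$ and the
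other members of $Z$ make none. Note that $H(T,S)=H(T,S\cap T)$.

\begin{lemma}\label{mono}
If $T\subseteq T'$ and $D'(w)\subseteq D(w)$ for all $w\in T$, then
$A[T',D']\subseteq A[T,D]$. In particular, $H(T,S)\subseteq H(T',S)$ for every
$S$.
\end{lemma}

\begin{proof}
Fix $A\subseteq G^0$ and $e\notin Z$. A worker who is willing to join $e$ under
$(T,A\cup D)$ is also willing under $(T',A\cup D')$, by substitutability of his
preference. By substitutability of $\succ_e$, it follows that
$\Phi_{T',D'}(A)\subseteq\Phi_{T,D}(A)$. The extreme fixed points are ordered
accordingly. For the last claim take $D=D'=S\times\{f\}$ and use the workers'
substitutability once more.
\end{proof}

Let $N=G(f)$ be the set of workers who have met $f$, and let $N'$ be the set of
workers who have met some other member of $Z$. If $Z=\{f\}$, then
$N'=\emptyset$. The next lemma bounds every lie from above, and the truth from
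below, in terms of the same function $H$.

\begin{lemma}\label{bounds}
In every market $(T,G,\succ)$ the following hold.
\begin{enumerate}
\item[(a)] If $f$ obtains the set $S$ under some reports of $Z$, then
$S\subseteq N$ and $S\subseteq H(T,S)$.
\item[(b)] Under truthful reports $f$ obtains $Ch_f(P)$ for some set
$P\supseteq H(T\setminus N',N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (I). Fix any reports of $Z$, and write the extreme fixed point of the
corresponding map $\Phi$ as $A\cup D$, with $A\subseteq G^0$ and
$D\subseteq G\setminus G^0$. We claim that $A=B$, where $B=A[T,D]$. Suppose that
$h=h_W$. Since $A$ is a fixed point of $\Phi_{T,D}$, we have $A\subseteq B$.
Then
\[
\Phi(B\cup D)\cap G^0=B,\qquad
\Phi(B\cup D)\setminus G^0\supseteq\Phi(A\cup D)\setminus G^0=D.
\]
So $B\cup D\subseteq\Phi(B\cup D)$, and Tarski's theorem gives
$B\cup D\subseteq A\cup D$. For $h=h_F$ reverse all these inclusions. This
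proves the claim.

(a) Clearly $S\subseteq N$. By Proposition \ref{fix}, each $w\in S$ belongs to
$T$ and satisfies $f\in Ch_w(A(w)\cup D(w))$. In particular
$S\times\{f\}\subseteq D$, so $A[T,S\times\{f\}]\subseteq A$ by Lemma
\ref{mono}. Substitutability now gives $w\in H(T,S)$.

(b) Let the reports be truthful, and put $P=P_{A\cup D}(f)$. By Proposition
\ref{fix}, $f$ obtains $Ch_f(P)$. Since $D\subseteq G$, every worker
$w\notin N'$ has $D(w)\subseteq(N\times\{f\})(w)$. Hence
$A\subseteq A[T\setminus N',N\times\{f\}]$ by Lemma \ref{mono}. If
$w\in H(T\setminus N',N)$, then $w\in T\cap N$ and $D(w)\subseteq\{f\}$, and
substitutability gives $f\in Ch_w(A(w)\cup D(w)\cup\{f\})$. So $w\in P$.

Now assume (II), so that $H$ is the function associated with $h_W$.

(a) We follow the argument of Manasero and Oviedo (2022, Lemma 1 and
Proposition 2). Let $\mu$ be the matching selected at the given reports.
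Replace the report of each $e\in Z$ by one whose choice from any set $X$ is
$X\cap\mu(e)$; for instance, list the nonempty subsets of $\mu(e)$ by
decreasing size. The new profile is substitutable and satisfies LAD, and $\mu$
is still stable. By Proposition \ref{alkan}, at this profile $h_W$ gives $f$
exactly $|\mu(f)|$ workers, and they all lie in $\mu(f)$. So $f$ can obtain
$S=\mu(f)$ under $h_W$, and the case already proved applies.

(b) The truthful outcome is $\mu_C$ for some fixed point $C$ of $\Phi$. Since
$C$ is contained in the greatest fixed point, $P_C(f)$ contains the set $P$
found above for $h_W$, and $f$ obtains $Ch_f(P_C(f))$.
\end{proof}

For a function $V:2^W\to\mathbb{R}$ that is nondecreasing with respect to
inclusion, define the random variables
\[
X_V=\max_{S\subseteq N}V(H(T,S)),\qquad Y_V=V(H(T\setminus N',N)).
\]
By Lemma \ref{mono}, $X_V\ge Y_V$, and $\E_\theta X_V$ is nondecreasing in each
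$\theta_w$. Define the \emph{reduced entry probabilities}
\begin{equation}\label{red}
\theta'_w=\theta_w\prod_{e\in Z}(1-p_{we}).
\end{equation}

The following lemma is the central step. A worker can be useful to $f$ as a
candidate, to whom $f$ makes an offer. He can also be useful as a rival, who
competes for the other firms and so pushes other workers towards $f$. A
manipulating firm picks the better of these two roles, and the larger of two
nonnegative benefits is at most their sum.

\begin{lemma}\label{swap}
For every nondecreasing $V$, we have $\E_{\theta'}X_V\le\E_\theta Y_V$.
\end{lemma}

\begin{proof}
Condition on $G^0$. This fixes the function $H$ and does not affect the law of
$(T,N,N')$. Consider labelings of the workers by four labels: \emph{out},
\emph{rival}, \emph{candidate} and \emph{free}. If no worker is free, define the
value of the labeling as $\Psi=V(H(R\cup S,S))$, where $R$ is the set of rivals
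and $S$ is the set of candidates. In general, let $\Psi$ be the largest value
obtained by turning each free worker into a rival or a candidate.

The variable $X_V$ is the value of the labeling in which the workers of
$T\cap N$ are free, those of $T\setminus N$ are rivals, and the rest are out.
The variable $Y_V$ is the value of the labeling in which the workers of
$(T\setminus N')\cap N$ are candidates, those of $(T\setminus N')\setminus N$
are rivals, and the rest are out. In both labelings the labels of different
workers are independent. Put $\rho_w=\prod_{e\in Z\setminus\{f\}}(1-p_{we})$, so
that $\theta'_w=\theta_w\rho_w(1-p_{wf})$. The label of $w$ has the following
law, with the remaining probability on \emph{out}:
\[
\begin{array}{l|ccc}
 & \text{rival} & \text{candidate} & \text{free}\\ \hline
X_V\text{ under }\theta' & \theta'_w(1-p_{wf}) & 0 & \theta'_w\,p_{wf}\\
Y_V\text{ under }\theta & \theta'_w & \theta_w\rho_w\,p_{wf} & 0
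\end{array}
\]

Fix a worker $w$ and arbitrary labels for all the others. Let
$\Psi_{\rm out}$, $\Psi_{\rm riv}$, $\Psi_{\rm can}$ and $\Psi_{\rm free}$ be the
values for the four labels of $w$, and put
\[
x=\Psi_{\rm riv}-\Psi_{\rm out},\qquad y=\Psi_{\rm can}-\Psi_{\rm out}.
\]
For any $T_0\not\ni w$ and any $S$, Lemma \ref{mono} gives
\begin{align*}
H(T_0,S)&\subseteq H(T_0\cup\{w\},S),\\
H(T_0,S)=H(T_0,S\cup\{w\})&\subseteq H(T_0\cup\{w\},S\cup\{w\}).
\end{align*}
This holds however the other free workers are resolved, so $x\ge0$ and $y\ge0$.
Moreover $\Psi_{\rm free}=\max\{\Psi_{\rm riv},\Psi_{\rm can}\}$, and hence
$\Psi_{\rm free}-\Psi_{\rm out}\le x+y$. If the label of $w$ is drawn from the
first row, the expectation of $\Psi-\Psi_{\rm out}$ is therefore at most
\[
\theta'_w(1-p_{wf})\,x+\theta'_w\,p_{wf}\,(x+y)
=\theta'_w\,x+\theta'_w\,p_{wf}\,y
\le\theta'_w\,x+\theta_w\rho_w\,p_{wf}\,y.
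\]
The last expression is its expectation when the label of $w$ is drawn from the
second row.

Thus switching one worker from the first row to the second does not decrease
the expected value, whichever rows the other workers use. Switch the workers
one at a time, and then average over $G^0$.
\end{proof}

We can now state the main result.

\begin{theorem}[Bounded Manipulability Theorem]\label{main}
Consider a random market with substitutable preferences, a coalition
$Z\subseteq F$ and a firm $f\in Z$. Suppose that $h$ is $h_W$ or $h_F$, or that
$h$ is any stable rule and the agents outside $Z$ satisfy LAD. Then, for all
entry probabilities $\theta$ and every utility $u$ of $f$,
\[
L(\theta')\le U(\theta),\qquad\text{where }\
\theta'_w=\theta_w\prod_{e\in Z}(1-p_{we}).
\]
Equivalently, the truthful assignment of $f$ under $\theta$ first-order
stochastically dominates, with respect to $\succ_f$, the best assignment that
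$Z$ can obtain for $f$ under $\theta'$.
\end{theorem}

\begin{proof}
The function $V(S)=u(Ch_f(S))$ is nondecreasing. If $f$ obtains $S$ under some
reports, Lemma \ref{bounds}(a) gives $u(S)\le V(H(T,S))\le X_V$. By Lemma
\ref{bounds}(b), the truthful utility is $V(P)\ge Y_V$. By Lemma \ref{swap},
\[
L(\theta')\le\E_{\theta'}X_V\le\E_\theta Y_V\le U(\theta).
\]
For the last statement, take for $u$ the indicator of an upper set of
$\succ_f$.
\end{proof}

\begin{remark}
The dominance also holds in the Blair order. Fix any strategy of $Z$, and let
$S'$ be the set that it gives $f$ under $\theta'$. Lemmas \ref{bounds} and
\ref{swap} give $\E_{\theta'}V(S')\le\E_\theta V(P)$ for every nondecreasing
$V$. By Strassen (1965), such an inequality means that the two random sets can
be coupled so that $S'\subseteq P$. The truthful set $S=Ch_f(P)$ then satisfies
$S=Ch_f(S\cup S')$, by (\ref{cons}).
\end{remark}

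\begin{remark}
The proof is conditional on $\succ$ and $G^0$. Hence Theorem \ref{main} remains
true if the preferences and the meetings of the firms outside $Z$ have any
joint distribution, provided that they are independent of entry and of the
meetings of $Z$.
\end{remark}

\section{The Gain from Manipulation}

We now compare lying and telling the truth in the same market. Let $p$ be an
upper bound, over all workers, on the probability of meeting some member of
$Z$. Let $d=\sum_w p_{wf}$ be the expected number of meetings of $f$. We
consider two kinds of uncertainty.

\begin{enumerate}
\item[(A)] A number $t$ is drawn uniformly from $[t_0,t_1]\subseteq[0,1]$, with
$t_0<t_1$, and the random market is then drawn with $\theta_w=t$ for all $w$.
In this case put
\[
\varepsilon=\frac{p\,t_1}{t_1-t_0}.
\]
\item[(B)] The vector $\theta$ is fixed, and each worker is \emph{isolated}
(he does not enter, or he meets no firm) with probability at least $\pi>0$. In
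this case put
\[
\varepsilon=2p\sqrt{m/\pi}.
\]
\end{enumerate}

\begin{corollary}\label{gain}
Assume the hypotheses of Theorem \ref{main}, and (A) or (B).
\begin{enumerate}
\item[(i)] If $u$ takes values in $[0,1]$, the expected gain of $f$ from the
best fully informed manipulation by $Z$ is at most $\varepsilon$.
\item[(ii)] The probability that some manipulation by $Z$ makes $f$ strictly
better off is at most $\varepsilon d$.
\item[(iii)] If all agents satisfy LAD, the probability that $f$ has different
sets of workers in two stable matchings is at most $\varepsilon d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\psi_V(\theta)=\E_\theta X_V$. Since $\theta'\ge(1-p)\theta$ by
(\ref{red}),Lemma \ref{swap} and the monotonicity of $\psi_V$ give
\begin{equation}\label{diff}
\E_\theta[X_V-Y_V]\le\psi_V(\theta)-\psi_V((1-p)\theta).
\end{equation}

(i) Take $V(S)=u(Ch_f(S))$. The gain is at most $X_V-Y_V$, so it suffices to
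bound the right side of (\ref{diff}).

Under (A), regard $\psi_V$ as a nondecreasing function of $t$ with values in
$[0,1]$, and extend it by $\psi_V(0)$ to negative arguments. With $c=p\,t_1$ we
have $(1-p)t\ge t-c$, and
\[
\int_{t_0}^{t_1}\big(\psi_V(t)-\psi_V(t-c)\big)\,dt
=\int_{t_1-c}^{t_1}\psi_V(t)\,dt-\int_{t_0-c}^{t_0}\psi_V(t)\,dt\le c.
\]
Dividing by $t_1-t_0$ gives $\varepsilon$.

Under (B), let $M_w=G(w)$ if $w\in T$, and $M_w=\emptyset$ otherwise. An
isolated worker belongs to no set $P_A(e)$, so $X_V$ is a function of the
independent variables $M_w$. Let $\lambda_w$ be the law of $M_w$ under
$\theta$. Its law under $(1-p)\theta$ is
$\lambda'_w=(1-p)\lambda_w+p\,\delta_\emptyset$. The relative entropy of
$\lambda'_w$ with respect to $\lambda_w$ is at most
\[
\sum_{M}\frac{(\lambda'_w(M)-\lambda_w(M))^2}{\lambda_w(M)}
=p^2\Big(\frac{1}{\lambda_w(\emptyset)}-1\Big)\le\frac{p^2}{\pi},
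\]
where the sum is over the support of $\lambda_w$. Relative entropy is additive
for product measures. By Pinsker's inequality, the two joint laws are at total
variation distance at most $p\sqrt{m/(2\pi)}\le\varepsilon$.

(ii) For a worker $g$, let $V_g(S)$ be $1$ if $g\in S$ and $0$ otherwise.
Suppose that a manipulation gives $f$ a set $S\succ_f Ch_f(P)$, with $P$ as in
Lemma \ref{bounds}(b). Then $S$ contains a worker $g\notin P$, and Lemma
\ref{bounds} gives $X_{V_g}=1$ and $Y_{V_g}=0$. Since $X_{V_g}\ge Y_{V_g}$
always, the probability in question is at most
$\sum_g\E[X_{V_g}-Y_{V_g}]$.

The variable $X_{V_g}$ vanishes unless $g$ meets $f$. So, if $p_{gf}>0$, the
function $\psi_{V_g}/p_{gf}$ is its expectation conditional on that meeting,
and it is nondecreasing with values in $[0,1]$. Under (A), the argument of (i)
applies to it unchanged. Under (B), it applies to the workers other than $g$,
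while the two conditional laws of $M_g$ are at distance at most $p$. The total
is at most $p+p\sqrt{m/(2\pi)}\le\varepsilon$. In both cases
$\E[X_{V_g}-Y_{V_g}]\le\varepsilon p_{gf}$, and we sum over $g$.

(iii) In this event $h_W$ does not give $f$ its best stable set. By the General
Manipulability Theorem, that is, by the report used in case (II) of Lemma
\ref{bounds}(a), $f$ can obtain that set under $h_W$. Apply (ii) to $h_W$.
\end{proof}

For instance, if turnout is uniform between $80\%$ and $100\%$ and a firm meets
each worker with probability at most $1/200$, its expected gain is at most
$2.5\%$ of its utility range.

For the asymptotic bounds in the Introduction, let $|F|=|W|=n$, $Z=\{f\}$ and
$p_{we}=k/n$. Under (A) with a fixed interval, $\varepsilon=O(k/n)$ and
$\varepsilon d=O(k^2/n)$. If everybody enters and $k\le c\ln n$ with $c<1$,
then (B) holds with $\pi=(1-k/n)^n$, and
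$\varepsilon d=O(k^2e^{k/2}/\sqrt n)$ tends to zero.

\begin{remark}
The arguments are symmetric in the two sides. Suppose that firms also enter as
in (A), independently of the workers and with their own draw of $t$, and that
$p_{we}\le p$ for all pairs. Condition on the entrants of an agent's own side,
and treat an absent agent as one who meets nobody. Corollary \ref{gain}(i) then
shows that every agent on \emph{either} side, with utility in $[0,1]$, gains at
most $p\,t_1/(t_1-t_0)$ in expectation by deviating. This holds for $h_W$ and
$h_F$, and for every stable rule if all agents satisfy LAD.
\end{remark}

\section{Sharpness and the Law of Aggregate Demand}

In the three examples $Z=\{f\}$, the firm $f$ meets each worker with
probability $p\in(0,1)$, and the other firms meet everybody. All workers have
the same entry probability, and each wants at most one firm. Example 1 shows
that the factor $1-p$ is best possible, even in the marriage model, and that
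rare meetings alone do not make the gain small. Example 2 shows that the bound
of Corollary \ref{gain}(i) under (A) is asymptotically attained. Example 3
shows that LAD cannot be dropped from (II).\bigskip

\noindent\textbf{Example 1\qquad} Let $a,b\ge1$ and $m=a+b$. The workers are
$w_1,\dots,w_m$ and the firms are $f,e_1,\dots,e_{m-1}$. The preferences are
\[
\begin{array}{ll}
\succ_{w_1}: f,\,e_1, & \succ_{w_i}: e_{i-1},\,f,\,e_i\quad(1<i<m),\\
\succ_{w_m}: e_{m-1},\,f,\qquad & \succ_{e_i}: w_i,\,w_{i+1}\quad(1\le i<m),\\
\succ_f: w_m,\,w_{m-1},\dots,w_1. &
\end{array}
\]
Call the first $a$ workers \emph{ordinary} and the last $b$ \emph{good}. Let
$u=1$ if $f$ has one good worker and $u=0$ otherwise, and let $h=h_W$.

In the deferred-acceptance algorithm, $w_1$ displaces $w_2$ from $e_1$, then
$w_2$ displaces $w_3$ from $e_2$, and so on. The chain stops when it reaches an
absent worker or when $f$ keeps somebody. So $f$ obtains the first worker whom
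it has met and declared acceptable, provided that he and all his predecessors
have entered. Otherwise it obtains nobody.

Take $b=1$. Then $U(t)=t^{a+1}(1-p)^a\,p$. By listing only $w_m$, the firm
obtains $L(t')\ge(t')^{a+1}p$. If $t'>(1-p)t>0$, then $L(t')>U(t)$ for large
$a$. Hence Theorem \ref{main} fails with any factor larger than $1-p$.

Now take $a=b$, and suppose that the entry probability always lies in
$[1-\eta,1]$. If everybody enters and $f$ meets both an ordinary and a good
worker, then $f$ gains $1$ by listing only the good workers. The expected gain
is therefore at least $(1-\eta)^{2a}(1-(1-p)^a)^2$. For $\eta=0$ this tends to
$1$ as $a\to\infty$, however small $p$ is. It also tends to $1$ as
$\eta/p\to0$, with $a=\lceil(p\eta)^{-1/2}\rceil$.\hfill$\square$\bigskip

\noindent\textbf{Example 2\qquad} Modify Example 1 by deleting the firms after
$e_a$ and giving all $b$ good workers the list $e_a,f$. The firm $e_a$ hires
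$w_a$ alone if he applies, and otherwise hires all the good workers who apply.
This preference is substitutable.

Under $h_W$, the good workers leave $e_a$ exactly when $w_a$ reaches it. If $f$
is truthful, this requires that all ordinary workers enter and that none of
them meets $f$. If $f$ lists only the good workers, it suffices that all
ordinary workers enter. Let $t$ be uniform on $[1-\eta,1]$. As $b\to\infty$,
the probability that $f$ meets some good entrant tends to $1$, and the expected
gain from this lie tends to
\[
\E[t^a]\,\big(1-(1-p)^a\big)
=\frac{\big(1-(1-\eta)^{a+1}\big)\big(1-(1-p)^a\big)}{\eta\,(a+1)}.
\]
For fixed $\eta$, with $a=\lceil p^{-1/2}\rceil$ and $p\to0$, this equals
$(1-o(1))\,p/\eta=(1-o(1))\,\varepsilon$.\hfill$\square$\bigskip

\noindent\textbf{Example 3\qquad} We enlarge Example 2 of Manasero and Oviedo
(2022). The firms are $f,e_1,e_2$, and the workers form two groups $W_1,W_2$ of
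size $s\ge2$. Let
\[
Ch_{e_i}(S)=\begin{cases}S\cap W_i&\text{if }S\cap W_i\ne\emptyset,\\
S&\text{otherwise.}\end{cases}
\]
This choice comes from listing the nonempty subsets of $W_i$ by decreasing
size, followed by those of the other group. It is substitutable and violates
LAD. The workers in $W_1$ have the list $e_2,f,e_1$, and those in $W_2$ have
the list $e_1,e_2$. The firm $f$ lists the single workers of $W_1$ in some
order, with $u=1$ if it has one of them and $u=0$ otherwise.

Let $h$ agree with $h_F$ when $f$ lists exactly one worker, and with $h_W$
otherwise. This is a stable rule. Under truthful reports every worker obtains
his first choice, so $U(t)=0$ for all $t$.

Suppose that $f$ has met an entrant $g\in W_1$, and that another worker of
$W_1$ and a worker of $W_2$ have also entered. Let $f$ list only $g$. Assign
$g$ to $f$, the other entrants of $W_1$ to $e_1$, and the entrants of $W_2$ to
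$e_2$. This matching is stable at the reported profile, so $h_F$ gives $g$ to
$f$. Hence, for any fixed $p$ and $t'>0$, we have $L(t')\to1$ as
$s\to\infty$.\hfill$\square$

\section{Concluding remarks}

The General Manipulability Theorem shows that, under substitutability and LAD,
every stable rule can be manipulated whenever there are two stable matchings.
When entry and meetings are independent, Theorem \ref{main} bounds the value of
these manipulations, and of all other misreports, on the same domain: a firm
gains no more from them than from an increase in turnout proportional to the
share of the workers that it meets. For the two deferred-acceptance rules LAD
is not needed.

The bound is an average over entry and meetings, so particular realizations may
remain very manipulable. It also says nothing when every pair meets. We do not
know whether a comparable inequality holds for complete lists when the only
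randomness attached to a pair is an independent shock to how its two members
rank each other.

\section*{References}

\begin{enumerate}
\item Adachi, H. (2000). ``On a Characterization of Stable Matchings,''
\textit{Economics Letters}, \textbf{68}: 43-49.

\item Alkan, A. (2002). ``A Class of Multipartner Matching Markets with a
Strong Lattice Structure,'' \textit{Economic Theory}, \textbf{19}: 737-746.

\item Ashlagi, I., Kanoria, Y. and Leshno, J. (2017). ``Unbalanced Random
Matching Markets: The Stark Effect of Competition,'' \textit{Journal of
Political Economy}, \textbf{125}: 69-98.

\item Blair, C. (1988). ``The Lattice Structure of the Set of Stable Matchings
with Multiple Partners,'' \textit{Mathematics of Operations Research},
\textbf{13}: 619-628.

\item Bulow, J. and Klemperer, P. (1996). ``Auctions versus Negotiations,''
\textit{American Economic Review}, \textbf{86}: 180-194.

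\item Chen, P., Egesdal, M., Pycia, M. and Yenmez, M. B. (2016).
``Manipulability of Stable Mechanisms,'' \textit{American Economic Journal:
Microeconomics}, \textbf{8}(2): 202-214.

\item Crawford, V. (1991). ``Comparative Statics in Matching Markets,''
\textit{Journal of Economic Theory}, \textbf{54}: 389-400.

\item Dubins, L. and Freedman, D. (1981). ``Machiavelli and the Gale-Shapley
Algorithm,'' \textit{American Mathematical Monthly}, \textbf{88}: 485-494.

\item Echenique, F. and Oviedo, J. (2006). ``A Theory of Stability in
Many-to-Many Matching Markets,'' \textit{Theoretical Economics}, \textbf{1}:
233-273.

\item Fleiner, T. (2003). ``A Fixed-Point Approach to Stable Matchings and Some
Applications,'' \textit{Mathematics of Operations Research}, \textbf{28}:
103-126.

\item Gimbert, H., Mathieu, C. and Mauras, S. (2019). ``Two-Sided Matching
Markets with Correlated Random Preferences,'' arXiv:1904.03890.

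\item Immorlica, N. and Mahdian, M. (2015). ``Incentives in Large Random
Two-Sided Markets,'' \textit{ACM Transactions on Economics and Computation},
\textbf{3}: article 14.

\item Kannan, S., Morgenstern, J., Roth, Aaron and Wu, Z. S. (2015).
``Approximately Stable, School Optimal, and Student-Truthful Many-to-One
Matchings (via Differential Privacy),'' \textit{Proceedings of SODA 2015};
arXiv:1407.2640.

\item Kojima, F. and Pathak, P. (2009). ``Incentives and Stability in Large
Two-Sided Matching Markets,'' \textit{American Economic Review}, \textbf{99}:
608-627.

\item Lee, S. (2017). ``Incentive Compatibility of Large Centralized Matching
Markets,'' \textit{Review of Economic Studies}, \textbf{84}: 444-463.

\item Manasero, P. B. and Oviedo, J. (2022). ``General Manipulability Theorem
for a Matching Model,'' arXiv preprint.

\item Roth, A. E. (1982). ``The Economics of Matching: Stability and
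Incentives,'' \textit{Mathematics of Operations Research}, \textbf{7}: 617-628.

\item Roth, A. E. (1984). ``Stability and Polarization of Interests in Job
Matching,'' \textit{Econometrica}, \textbf{52}: 47-57.

\item Roth, A. E. (1985). ``The College Admissions Problem is not Equivalent to
the Marriage Problem,'' \textit{Journal of Economic Theory}, \textbf{36}:
277-288.

\item Roth, A. E. and Peranson, E. (1999). ``The Redesign of the Matching
Market for American Physicians: Some Engineering Aspects of Economic Design,''
\textit{American Economic Review}, \textbf{89}: 748-780.

\item Sotomayor, M. (1996). ``Admission Mechanisms of Students to Colleges. A
Game-Theoretic Modeling and Analysis,'' \textit{Brazilian Review of
Econometrics}, \textbf{16}: 25-63.

\item Sotomayor, M. (2012). ``A Further Note on the College Admission Game,''
\textit{International Journal of Game Theory}, \textbf{41}: 179-193.

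\item Storms, E. (2013). ``Incentives and Manipulation in Large Market Matching
with Substitutes,'' thesis, Stanford University.

\item Strassen, V. (1965). ``The Existence of Probability Measures with Given
Marginals,'' \textit{Annals of Mathematical Statistics}, \textbf{36}: 423-439.

\item Swinkels, J. (2001). ``Efficiency of Large Private Value Auctions,''
\textit{Econometrica}, \textbf{69}: 37-68.
\end{enumerate}

\end{document}
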